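# Lower bounds for the dynamical computation of the density of states: dissipative trajectories can miss a phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dissipative trajectories give an unbiased estimator of the density of states. Rotskoff and Vanden-Eijnden argued that, at small friction $\gamma$, one trajectory is enough for a single well and for the mean-field Ising model. Here we prove lower bounds on the cost of both computations. For the Ising model with $d$ spins, started in the paramagnetic phase with $\gamma\gg d^{-1/5}$, exponentially many trajectories are needed at every energy of the ordered phase. With subexponentially many, the computed entropy follows the paramagnetic branch up to $O(\delta^5)$ at distance $\delta$ below the critical energy. The true entropy leaves that branch at order $\delta^2$, so the jump in the specific heat is lost. More generally, whenever $C(\log d)/d\le\gamma\le1$, there is an energy at which $e^{cd\gamma}$ trajectories are needed. For separable potentials built from an even, strongly convex well, we find the exact exponential growth rate of the number of trajectories required at the best friction. It vanishes only for the harmonic well.

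## 1. Introduction

Friction contracts phase space at a known rate, so volumes can be measured by timing a descent. Consider a Hamiltonian $H(q,p)=\frac12|p|^2+U(q)$ with $d$ degrees of freedom, and let $X(t,x)$ be the flow of

$$\dot q=p,\qquad \dot p=-\nabla U(q)-\gamma p,\qquad \gamma>0.\tag{1.1}$$

Rotskoff and Vanden-Eijnden [1] turned the descent times of (1.1) into an unbiased estimator of the volume $V(E)$ of $\{H<E\}$. They argued that its variance vanishes as $\gamma\to0$ when $U$ has a single well, and that the dimension affects this limit only indirectly. They also computed the phase diagram of a mean-field Ising model from one trajectory. This leaves open how small $\gamma$ must be when $d$ is large, and what the method returns otherwise.

Later work gave a discrete-time version with error bounds in terms of a second moment [2], and applications to harmonic springs and molecules [3]. Cao and Vanden-Eijnden [4] showed that a different velocity field, obtained from a Poisson equation involving the target, can have zero variance. A lower bound must therefore use the structure of (1.1).

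The closest negative results we know of bound the Kullback–Leibler error of a single transport map. They cover a tempered Hamiltonian flow with a one-dimensional Gaussian target [5], and general maps with constant Jacobian [6]. The rearrangement argument of [6] gives no obstruction here, because uniform densities on any two sets are rearrangements of each other up to dilation. We know of no earlier lower bound in terms of $d$ and $\gamma$ for the estimator of [1].

Our bounds use the fact that, in both examples, all degrees of freedom are moved by the same map of a two-dimensional phase space. This constrains their distribution far more than Liouville's theorem in $2d$ dimensions does. We state and discuss the results first. The proofs are in the appendices.

## 2. The trajectory estimator

Let $\Omega=\{H<E_{\max}\}$, and let $\mathbb P$ and $\langle\cdot\rangle$ refer to the uniform law on $\Omega$. The quantity to be computed is $r(E)=V(E)/V(E_{\max})$. Set
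$$\tau^E(x)=\inf\{t\in\mathbb R:H(X(t,x))<E\},\qquad \tau^-=\tau^{E_{\max}}.$$
The flow decreases $H$ and multiplies volumes by $e^{-d\gamma t}$, so $\tau^-$ is almost surely finite. The estimator of [1] is

$$r_N(E)=\frac1N\sum_{j=1}^Nw_E(x_j),\qquad w_E=e^{-d\gamma(\tau^E-\tau^-)},\tag{2.1}$$

where each $x_j$ is uniform on $\Omega$. Our lower bounds do not require the $x_j$ to be independent.

If $F\ge0$ is constant along trajectories, and $\langle\cdot\rangle_E$ is the uniform average over $\{H<E\}$, then

$$\langle Fw_E\rangle=r(E)\langle F\rangle_E.\tag{2.2}$$

This is the reweighting identity of [1]; see Appendix A. Taking $F=1$ shows that $r_N$ is unbiased.

We will show that $r_N$ is nevertheless far too small with high probability. This also bounds the variance from below, because the Cauchy–Schwarz inequality gives

$$\frac{\langle w_E^2\rangle}{r(E)^2}\ge\frac1{4\,\mathbb P(w_E>r(E)/2)}.\tag{2.3}$$

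Throughout, $d\ge2$ and $E_{\max}=d\mathcal E_0$ with $\mathcal E_0$ fixed. The positive constants $c,C$ may change from line to line. They depend on $\mathcal E_0$ and on the parameters fixed in each statement, but never on $d$, $\gamma$, $\delta$ or $N$.

## 3. Phase transition of the mean-field Ising model

The model of [1] has angles $q_i\in\mathbb R/2\pi\mathbb Z$ and potential

$$U(q)=-\frac d2m^2,\qquad m=\frac1d\sum_{i=1}^d\cos q_i.\tag{3.1}$$

Its ground state energy is $-d/2$ and its critical energy is $d/4$. In this section and the next, we start in the paramagnetic phase: $\mathcal E_0>1/4$.

Without the interaction, the volume ratio would be $r_{\rm para}(E)=(E/E_{\max})^{d/2}$. For every $\gamma$ and $0<E<E_{\max}$, the weights satisfy

$$w_E\ge r_{\rm para}(E).\tag{3.2}$$

At a fixed energy per spin above $1/4$, we also have $r\le Cr_{\rm para}$. There, by Markov's inequality, one trajectory gives $r$ up to a factor that is bounded in probability, at any friction.

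To describe the ordered side, write $E_\delta=d/(4(1+\delta))$. Define the true and the computed excess entropy per spin by

$$\sigma(\delta)=\frac1d\log\frac{r(E_\delta)}{r_{\rm para}(E_\delta)},\qquad \sigma_N(\delta)=\frac1d\log\frac{r_N(E_\delta)}{r_{\rm para}(E_\delta)}.$$

For small $\delta>0$, Appendix A gives

$$\sigma(\delta)\ge\frac{\delta^2}5-C\delta^3-\frac Cd,\qquad \lim_{d\to\infty}\sigma(\delta)=\frac{\delta^2}5+O(\delta^3).\tag{3.3}$$

The term $\delta^2/5$ produces the jump in the specific heat. The equilibrium magnetization is $|m|\sim(2\delta/5)^{1/2}$. Our first main result is that the trajectories reproduce neither.

**Theorem 1.** *Consider (3.1) with $\mathcal E_0>1/4$.*

*(a) For every $\mathcal E\in(-\frac12,\frac14)$ there are $c,C$ such that, if $d\ge C$ and $\gamma\ge Cd^{-1/5}$, then*
$$\mathbb P\big(r_N(d\mathcal E)>e^{-cd}\,r(d\mathcal E)\big)\le Ne^{-cd}.\tag{3.4}$$

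*(b) There are $c,C,\delta_0>0$ such that, if $Cd^{-1/5}(\gamma^{-1}+\log d)\le\delta\le\delta_0$, then with probability at least $1-Ne^{-cd\delta^5}$,*
$$0\le\sigma_N(\delta)\le C\delta^5,\tag{3.5}$$
*and $|m|\le C\delta^2$ along each of the $N$ forward trajectories until it reaches $E_\delta$.*

Suppose that $\gamma d^{1/5}\to\infty$ and $\log N=o(d)$. In the limit, the computed entropy then agrees with the paramagnetic branch through fourth order at the critical energy. The entropies computed from individual trajectories agree with each other to $O(\delta^5)$, while all are wrong by about $\delta^2/5$. Their spread therefore understates the error.

The mechanism is as follows. After the momenta are rescaled, all spins are moved by one area-preserving map of the cylinder. Such a map cannot raise the maximum of a density. A Gibbs state with magnetization $m$ and the same entropy exceeds the initial maximum by a relative amount of order $|m|$, on a region of area of order $|m|^{1/2}$. This adds a cost $|m|^{5/2}$ to the Landau expansion, which dominates the usual quartic term. Maximizing $\delta m^2-c|m|^{5/2}$ gives the powers $\delta^2$ and $\delta^5$.

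Constraints on the phase space density go back to Gardner [7] and Lynden-Bell [8]. The power $\delta^2$ is the trapping scaling of weakly unstable Vlasov equations [9]. Ogawa, Patelli and Yamaguchi [10] showed by linear response that Vlasov invariants change critical exponents in a closely related model.

The difficulty in proving Theorem 1 is that the map depends on the sample. The general Vlasov approximation is controlled only for times of order $\log d$ [11]. The longer-time estimates of [12] concern stable stationary states, whereas our trajectories cross an instability. We avoid approximating the trajectory altogether. Up to time $T$, only $e^{O(T^5)}$ essentially different maps can occur, and we prove a bound that holds for all of them at once.

## 4. Variance at smaller friction

Counting maps gives nothing when $\gamma\ll d^{-1/5}$. Near the critical energy, however, an approximate invariant of the finite system takes its place. This gives our second main result.

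**Theorem 2.** *Consider (3.1) with $\mathcal E_0>1/4$. For every $\varepsilon\in(0,\frac1{10}]$ there are $\kappa,c,C>0$ such that, if*
$$C\sqrt{(\log d)/d}\le\delta\le\kappa\sqrt{\bar\gamma},\qquad\bar\gamma=\min(\gamma,1),$$
*then $0\le\sigma_N(\delta)\le\varepsilon\delta^2$ with probability at least $1-Ne^{-cd\delta^2}$.*

*Consequently, there are $c,C$ such that, whenever $\bar\gamma\ge C(\log d)/d$, some energy $E<d/4$ satisfies*
$$\mathbb P\big(r_N(E)>e^{-cd\bar\gamma}r(E)\big)\le Ne^{-cd\bar\gamma},\qquad\frac{\langle w_E^2\rangle}{r(E)^2}\ge\frac14e^{cd\bar\gamma}.\tag{4.1}$$

Computing $r(E)$ within a constant factor at each energy, with polynomially many trajectories, therefore requires $\gamma=O((\log d)/d)$. Since $|\dot H|\le C\gamma d$, each descent through the transition then lasts a time at least of order $d/\log d$. The window $\delta\sim\sqrt\gamma$ is the one that the Kibble–Zurek argument [14] suggests for an instability with growth rate proportional to $\delta$.

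In discrete time with a rounded magnetization, the full exponential bound reaches comparably small frictions. Consider the conformal symplectic Euler scheme used in [2],

$$p_i^{n+1}=e^{-\gamma h}p_i^n-h\,\tilde m(q^n)\sin q_i^n,\qquad q_i^{n+1}=q_i^n+hp_i^{n+1}.\tag{4.2}$$

Here $\tilde m$ is $m$ rounded to $b\ge1$ bits, or any other measurable function with at most $2^b$ values. All other operations are exact. The weight in (2.1) becomes

$$w_E=\frac{\sum_{n\in\mathbb Z}\mathbf 1\{H(x^n)<E\}\,e^{-d\gamma hn}}{\sum_{n\in\mathbb Z}\mathbf 1\{H(x^n)<E_{\max}\}\,e^{-d\gamma hn}}.\tag{4.3}$$

**Theorem 3.** *Consider (4.2)–(4.3) with $\mathcal E_0>1/4$. The following hold with constants independent of $h$ and $b$.*

*(a) For every $\mathcal E\in(-\frac12,\frac14)$, the bound (3.4) holds if $d\ge C$ and $\gamma h\ge Cb/d$.*

*(b) If $\delta\le\delta_0$ and $d\delta^5\ge C(b/(\gamma h)+\log d)$, then $\sigma_N(\delta)\le C\delta^5$ with probability at least $1-Ne^{-cd\delta^5}$.*

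The number $1/(\gamma h)$ of steps per damping time must therefore be at least of order $d/b$, unless $N$ is exponentially large. As in information bounds for feedback control [15], the reason is that the spins share only $b$ bits per step.

The experiment in [1] used $d=100$ and $\gamma=10^{-3}$, so $d\gamma=0.1$. Our theorems do not contradict it. They show that it cannot be scaled up without decreasing $\gamma$ almost in proportion to $1/d$.

## 5. Single wells

For a single well, it can happen that no friction is small enough. Let

$$U(q)=\sum_{i=1}^du(q_i),\qquad u\text{ smooth and even on }\mathbb R,\quad u(0)=0,\quad\inf u''>0.\tag{5.1}$$

Let $g(A)$ be the energy of the orbit of $H_1=\frac12p^2+u(q)$ that encloses area $A$. For $\mathcal E>0$, let $\nu_{\mathcal E}$ be the probability density on $(0,\infty)$ proportional to $e^{-\beta g(A)}$, with $\beta$ chosen so that $g$ has mean $\mathcal E$. For $0<\mathcal E<\mathcal E_0$, define $\Lambda>1$ and $K\ge0$ by

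$$\int_0^\infty g(\Lambda A)\,\nu_{\mathcal E}(A)\,dA=\mathcal E_0,\qquad K=\mathrm{KL}\big(\Lambda^{-1}\nu_{\mathcal E}(\cdot/\Lambda)\,\big\|\,\nu_{\mathcal E_0}\big).\tag{5.2}$$

**Theorem 4.** *Assume (5.1). Fix $0<\mathcal E<\mathcal E_0$ and $\varepsilon>0$, and let $E=d\mathcal E$.*

*(a) $K>0$ unless $u$ is quadratic.*

*(b) There are $c,C$ such that, for $d\ge C$, every $\gamma>0$ and $N\le e^{d(K-\varepsilon)}$,*
$$\mathbb P\big(r_N(E)>e^{-cd}r(E)\big)\le e^{-cd}.$$

*(c) There is $\gamma_0>0$ such that, if $\gamma\le\gamma_0$ and $N\ge e^{d(K+\varepsilon)}$ independent trajectories are used, then $r_N(E)/r(E)\to1$ in probability as $d\to\infty$.*

The sample size at the best friction is thus $e^{d(K+o(1))}$. Its expression as a relative entropy is an instance of the principle of Chatterjee and Diaconis [16], whose truncation argument we use. The additional step is the optimization over all frictions, for most of which the flow has no explicit description.

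By (2.3), the relative variance stays exponentially large as $\gamma\to0$. This happens even for $u=\frac12q^2+\eta(1-\cos q)$ with arbitrarily small $\eta>0$. The zero-variance argument of [1] needs averaging over the whole energy shell, which having a single well does not guarantee. The harmonic springs tested in [3] are the only exception in the class (5.1).

## 6. Conclusions

A dissipative trajectory can reach low energies without passing through the states that carry most of their volume. In the mean-field Ising model, this removes the jump in the specific heat when $\gamma\gg d^{-1/5}$ and $\log N=o(d)$. It forces superpolynomial sample sizes whenever $\gamma\gg(\log d)/d$. For the anharmonic wells (5.1), it forces exponential sample sizes at every friction.

We have not proved that the Ising computation succeeds for $\gamma\ll1/d$, and we do not claim that the exponent $1/5$ is optimal. Simulations of the related model in [10] find relaxation times proportional to $d$. This suggests that $1/d$ is the true threshold for seeing the transition.

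## Appendix A. Derivation of (2.2) and (3.3)

**Reweighting.** Let $\Theta(x)=\int_{\mathbb R}\mathbf 1_\Omega(X(t,x))e^{-d\gamma t}dt$. Then
$$w_E(x)=\Theta(x)^{-1}\int_{\mathbb R}\mathbf 1\{H(X(t,x))<E\}\,e^{-d\gamma t}dt,\qquad\Theta(X(-t,y))=e^{-d\gamma t}\Theta(y).$$
Substituting $y=X(t,x)$ gives
$$\int_\Omega Fw_E\,dx=\int_{H<E}\frac{F(y)}{\Theta(y)}\int_{\mathbb R}\mathbf 1_\Omega(X(-t,y))e^{d\gamma t}dt\,dy=\int_{H<E}F\,dy,$$
which is (2.2).

**Equilibrium of the Ising model.** Let $\mathbb E$ denote the average over independent uniform angles, and let $\omega_d$ be the volume of the unit ball. Integrating out the momenta,

$$V(d\mathcal E)=\omega_d(2\pi)^dd^{d/2}\,\mathbb E(2\mathcal E+m^2)_+^{d/2}.\tag{A.1}$$

Put $L(\alpha)=\log\mathbb Ee^{\alpha\cos q}=\log\sum_n(\alpha^2/4)^n/(n!)^2$. Comparison with the exponential series gives

$$L(\alpha)\le\alpha^2/4\quad(\alpha\in\mathbb R),\qquad L(\alpha)\le\alpha^2/4-c\alpha^4\quad(|\alpha|\le2).\tag{A.2}$$

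Also $L(\alpha)=\alpha^2/4-\alpha^4/64+O(\alpha^6)$. The Legendre transform $I(\mu)=\sup_\alpha(\alpha\mu-L(\alpha))$ is finite exactly on $(-1,1)$. It satisfies $I(\mu)\ge\mu^2$ and $I(\mu)=\mu^2+\mu^4/4+O(\mu^6)$.

For $0<\beta<2$, Gaussian linearization and (A.2) give
$$1\le\mathbb E(1+\beta m^2)^{d/2}\le\mathbb Ee^{\beta dm^2/2}\le(1-\beta/2)^{-1/2}.$$
This proves $r\le Cr_{\rm para}$ in the paramagnetic phase. With $\beta_0=1/(2\mathcal E_0)<2$, it also shows that $r(d\mathcal E)$ is within constant factors of $\beta_0^{d/2}\,\mathbb E(2\mathcal E+m^2)_+^{d/2}$. By Cramér's theorem and Varadhan's lemma,

$$r(d\mathcal E)=\Big(\frac{\beta_0}{\beta_*}\Big)^{d/2}e^{o(d)},\qquad-\tfrac12\log\beta_*=\max_\mu\Big\{\tfrac12\log(2\mathcal E+\mu^2)_+-I(\mu)\Big\}.\tag{A.3}$$

Let $-\frac12<\mathcal E<\frac14$. The bound $I\ge\mu^2$ gives $\beta_*>2$. Every maximizer satisfies $0<|\mu|<1$. Indeed, the value at $\mu=0$ is $-\infty$ if $\mathcal E\le0$, and otherwise the coefficient of $\mu^2$ at zero is $1/(4\mathcal E)-1>0$.

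At $E_\delta$, set $\beta=2(1+\delta)$. The limit of $\sigma(\delta)$ is the maximum of $\frac12\log(1+\beta\mu^2)-I(\mu)$. This function is at most $\delta\mu^2-c\mu^4$, so its maximizers have $\mu^2=O(\delta)$. In that range it equals $\delta\mu^2-\frac54\mu^4+O(\delta^3)$. This gives the limit in (3.3), with $\mu^2\sim2\delta/5$.

For finite $d$, tilt the angles exponentially so that $\cos q_i$ has mean $\mu=(2\delta/5)^{1/2}$. Under the tilted law, $m^2$ has mean at least $\mu^2$ and $m^4$ has mean at most $\mu^4+C/d$. Jensen's inequality and $\log(1+y)\ge y-y^2/2$ give
$$\log\mathbb E(1+\beta m^2)^{d/2}\ge d\big(\tfrac12\beta\mu^2-\tfrac14\beta^2\mu^4-I(\mu)\big)-C.$$
This proves the inequality in (3.3).

## Appendix B. The Ising dynamics in rescaled momenta

Set
$$\beta=\beta(t)=\beta_0e^{2\gamma t},\qquad v_i=\sqrt\beta\,p_i,\qquad s=\int_0^t\beta^{-1/2}dt\le\frac1{\gamma\sqrt{\beta_0}}.$$
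With primes denoting $d/ds$, the dynamics becomes

$$q_i'=v_i,\qquad v_i'=-a\sin q_i,\qquad a=\beta m.\tag{B.1}$$

It preserves volume in the variables $z_i=(q_i,v_i)$. Write $k=v^2/2$ and $[\phi]=d^{-1}\sum_i\phi(z_i)$. Since $m'=-[v\sin q]$, the rescaled energy satisfies

$$Y:=\frac{\beta H}d=[k]-\frac\beta2m^2,\qquad Y'=-\frac{\beta'}2m^2\le0.\tag{B.2}$$

In particular $Y<\frac12$ for $t\ge0$. Comparing $Y$ at times $\tau^-$ and $\tau^E$ proves (3.2).

**From energies to weights.** Since $\tau^-\le0$,

$$H(X(t,x))\ge E\ \text{ at some }t\ge0\quad\Longrightarrow\quad w_E(x)\le(\beta_0/\beta(t))^{d/2}.\tag{B.3}$$

Let $0<2\eta\le\delta\le1$. Suppose that $Y\ge(1-\eta)/2$ at all $t\ge0$ with $\beta\le2(1+\delta)$. Then $H\ge E_\delta$ as long as $\beta\le2(1+\delta)(1-\eta)$, a number that is at least $2$. Hence

$$w_{E_\delta}\le r_{\rm para}(E_\delta)(1-\eta)^{-d/2}\le r_{\rm para}(E_\delta)\,e^{d\eta}.\tag{B.4}$$

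**The law at a fixed time.** Define probability densities on the cylinder by
$$G_{\theta,\alpha}(q,v)=(2\pi)^{-3/2}\theta^{-1/2}e^{-k/\theta+\alpha\cos q-L(\alpha)}.$$
Write $G=G_{1,0}$, whose maximum is $G_{\max}=(2\pi)^{-3/2}$.

By (A.1) and Stirling's formula, $\Omega$ has volume at least $cd^{-1/2}(2\pi)^{3d/2}e^{d/2}$ in the variables $z$. At every $t\ge0$, the density of $z(t)$ is therefore supported in $\{Y<\frac12\}$ and bounded by

$$C\sqrt d\,e^{d([k]-1/2)}\prod_iG(z_i).\tag{B.5}$$

Let $\mathcal A=[-2,2]\cap d^{-1}\mathbb Z$. Every configuration has an $\alpha\in\mathcal A$ with $|\alpha-2m|\le1/d$. For this $\alpha$, (A.2) gives $L(\alpha)-\alpha m\le-m^2-cm^4+C/d$. Thus (B.5) is at most

$$C\sqrt d\,e^{d\left(Y-\frac12+(\frac\beta2-1)m^2-cm^4\right)}\sum_{\alpha\in\mathcal A}\mathbf 1\{|\alpha-2m|\le1/d\}\prod_iG_{1,\alpha}(z_i).\tag{B.6}$$

The sum has integral at most $4d+1$. At $t=0$ we have $\beta_0<2$ and $|[k]-\frac12|\le\frac12-Y+\beta_0m^2/2$. So, for $\xi>0$,

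$$\mathbb P\big(|[k]-\tfrac12|>\xi\ \text{ at }t=0\big)\le Cd^{3/2}e^{-cd\xi}.\tag{B.7}$$

At the time $t_c$ when $\beta=2$, the same bound (B.6) gives

$$\mathbb P\big(Y\le\tfrac12-\xi\ \text{ or }\ m^4\ge\xi\ \text{ at }t_c\big)\le Cd^{3/2}e^{-cd\xi}.\tag{B.8}$$

## Appendix C. The density constraint at long times

The first lemma uses the classical method of covering a class of analytic functions by rounding Taylor coefficients [13].

**Lemma C.1.** *Fix $B\ge1$. For $T\ge2$ there is a list of at most $e^{CT^5}$ area-preserving diffeomorphisms of the cylinder with the following property. For every continuous $a$ with $|a|\le B$, and every duration at most $T$, the flow map of $q'=v$, $v'=-a(s)\sin q$ is within $e^{-T}$ of a map in the list, uniformly on $\{|v|\le T\}$.*

*Proof.* On $|\operatorname{Im}q|\le2$ we have $|v'|\le B\cosh2$. Hence there is $s_0=s_0(B)\in(0,1]$ such that complex solutions starting in $|\operatorname{Im}q|,|\operatorname{Im}v|\le1$ stay in $|\operatorname{Im}q|\le2$ for a time $s_0$.

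Call a flow map of duration at most $s_0$ a *step*. Each map in the lemma is a composition of $J=\lceil T/s_0\rceil$ steps. Real orbits starting in $|v|\le T$ stay in $|v|\le(B+1)T$.

Cover this region by $O(T)$ squares of side $1$. On the unit polydisc about each centre, the lift of a step is holomorphic and bounded by $CT$. Its Taylor coefficients are therefore bounded by $CT$. On the square, the terms of degree at least $n$ in either variable sum to at most $CT2^{-n}$.

Call two steps equivalent if, on every square, their remaining coefficients agree after rounding down to multiples of $2^{-n}$. Equivalent steps differ by at most $CT2^{-n}$ on the region. There are at most $(CT2^n)^{CTn^2}$ classes.

Choose one step from each class, and list all compositions of $J$ chosen steps. These maps preserve area. Every step is $e^B$-Lipschitz on the whole real cylinder. Replacing the true steps by their representatives therefore causes a total error of at most $CTJe^{BJ}2^{-n}$. This is below $e^{-T}$ for some $n=O(T)$. The logarithm of the size of the list is then $O(JTn^3)=O(T^5)$. ∎

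From now on, $T=\gamma^{-1}\beta_0^{-1/2}+2\log d+2$. Define

$$D_{\theta,\alpha}=\tfrac12-\tfrac12\log\theta-\frac{[k]}\theta+\alpha m-L(\alpha),\qquad\psi_{\theta,\alpha}=\int\Big(\sqrt{G_{\theta,\alpha}}-\sqrt{G_{\max}}\Big)_+^2dq\,dv.$$

Thus $D$ depends on the configuration only through $([k],m)$, and $\psi\in[0,1]$ is a constant.

**Lemma C.2.** *Fix $B\ge2$. Uniformly for $(\theta,\alpha)$ in a compact subset of $(0,\infty)\times\mathbb R$, and for all $\xi>0$,*

$$\mathbb P\big(D_{\theta,\alpha}+\psi_{\theta,\alpha}\ge\xi\ \text{ at some }t\ge0\text{ with }\beta(t)\le B\big)\le e^{CT^5-cd\xi}.\tag{C.1}$$

*Proof.* Let $k_0$ be the value of $[k]$ at $t=0$. By the definition of $D$,

$$\prod_i\bigg(\frac{G_{\theta,\alpha}(z_i(t))}{G(z_i(0))}\bigg)^{1/2}=e^{\frac d2(D_{\theta,\alpha}+k_0-\frac12)}.\tag{C.2}$$

For each map $\Psi$ in the list, set
$$R_\Psi(z)=\begin{cases}e^{C/d}\big(G_{\theta,\alpha}(\Psi z)/G(z)\big)^{1/2},&|v|\le T,\\ C\,G(z)^{-1/2},&|v|>T.\end{cases}$$
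By (B.1), all the $z_i(t)$ are images of the $z_i(0)$ under one flow map of the type in Lemma C.1. The function $\log G_{\theta,\alpha}$ is bounded above, and it is $CT$-Lipschitz on $|v|\le(B+1)T+1$. Also $Te^{-T}\le1/d$. With suitable constants in $R_\Psi$, it follows that (C.2) is at most
$$\mathcal R:=\sum_\Psi\prod_iR_\Psi(z_i(0))$$
at all the times considered.

For a fixed $\Psi$, the function $f=G\circ\Psi^{-1}$ is a probability density bounded by $G_{\max}$. Therefore
$$\int\sqrt{fG_{\theta,\alpha}}=1-\frac12\int\big(\sqrt{G_{\theta,\alpha}}-\sqrt f\big)^2\le1-\frac\psi2.$$
Since $\int_{|v|>T}\sqrt G\le C/d$, we obtain $\int R_\Psi G\le e^{-\psi/2+C/d}$. The mean of $\mathcal R$ under $G^{\otimes d}$ is thus at most $e^{CT^5-d\psi/2}$.

On $\{|k_0-\frac12|\le\xi/4\}$, the event in (C.1) implies $\mathcal R\ge e^{3d\xi/8-d\psi/2}$. On the same set, (B.5) bounds the initial density by $C\sqrt d\,e^{d\xi/4}G^{\otimes d}$. By Markov's inequality, this part of the event has probability at most $C\sqrt d\,e^{CT^5-d\xi/8}$. The rest is bounded by (B.7). Powers of $d$ are absorbed in $e^{CT^5}$. ∎

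## Appendix D. Derivation of Theorems 1 and 3

It suffices to treat one trajectory. A union bound then gives the factor $N$.

**Theorem 1(a).** Consider the compact sets
$$\mathcal K_\beta=\{(y,\mu):|\mu|\le1,\ 0\le y\le\beta(\mathcal E+\mu^2/2)\},$$
which increase with $\beta$. If $H<d\mathcal E$ at time $t$, then $([k],m)\in\mathcal K_{\beta(t)}$.

We claim that at each $(y,\mu)\in\mathcal K_{\beta_*}$, some pair $(\theta,\alpha)$ has $D_{\theta,\alpha}+\psi_{\theta,\alpha}>0$. If $y=0$, take $\theta=1$ and $\alpha=0$. If $y>0$, take $\theta=2y$. Then (A.3) gives
$$\sup_\alpha D_{\theta,\alpha}=I(\mu)-\tfrac12\log(2y)\ge I(\mu)-\tfrac12\log(2\mathcal E+\mu^2)-\tfrac12\log\beta_*\ge0.$$
If the supremum is positive, the claim follows. Otherwise $\mu$ is a maximizer in (A.3), so $0<|\mu|<1$, and the supremum is attained at some $\alpha\ne0$. At that $\alpha$ we have $D_{\theta,\alpha}=0$, and hence
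$$\frac{\max G_{\theta,\alpha}}{G_{\max}}=\theta^{-1/2}e^{|\alpha|-L(\alpha)}=e^{|\alpha|-\alpha\mu}>1.$$
So $\psi_{\theta,\alpha}>0$, which proves the claim.

By compactness, there are finitely many pairs and a $\xi>0$ such that the largest of the corresponding functions $D+\psi$ exceeds $\xi$ on $\mathcal K_{\beta_*}$. By continuity, the same holds on $\mathcal K_B$ for some $B>\beta_*$.

The hypotheses make $T^5/d$ as small as we wish. Lemma C.2 then shows that, with probability at least $1-e^{-cd}$, we have $H\ge d\mathcal E$ at all $t\ge0$ with $\beta\le B$. By (B.3) and (A.3),
$$w_{d\mathcal E}\le(\beta_0/B)^{d/2}\le e^{-cd}r(d\mathcal E).\qquad∎$$

**Theorem 1(b).** Let $0<|\alpha|\le2$. The set where $\operatorname{sign}(\alpha)\cos q\ge3/4$ and $k\le|\alpha|/8$ has area $c|\alpha|^{1/2}$. On this set, (A.2) gives
$$G_{1,\alpha}/G_{\max}\ge e^{5|\alpha|/8-\alpha^2/4}\ge e^{|\alpha|/8}.$$
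Hence $\psi_{1,\alpha}\ge c|\alpha|^{5/2}$. If $|\alpha-2m|\le1/d$, then (A.2) and (B.2) imply
$$D_{1,\alpha}+\psi_{1,\alpha}\ge\tfrac12-Y-(\tfrac\beta2-1)m^2+c|m|^{5/2}-C/d.$$

Apply Lemma C.2 with $B=4$ and $\xi=\delta^5$ to every $\alpha\in\mathcal A$. By hypothesis, $d\delta^5$ is at least a large multiple of $T^5$. With probability at least $1-e^{-cd\delta^5}$, we get
$$\tfrac12-Y+c|m|^{5/2}\le\delta m^2+2\delta^5$$
at all $t\ge0$ with $\beta\le2(1+\delta)$. Young's inequality gives $\delta m^2\le\frac c2|m|^{5/2}+C\delta^5$, so

$$\tfrac12-Y+\tfrac c2|m|^{5/2}\le C\delta^5.\tag{D.1}$$

Now (3.5) follows from (3.2) and from (B.4) with $\eta=2C\delta^5$. Since $Y<\frac12$, (D.1) also gives $|m|\le C\delta^2$. For the same reason, the trajectory has passed $E_\delta$ by the time $\beta=2(1+\delta)$. ∎

**Theorem 3.** Set $\beta_n=\beta_0e^{2\gamma hn}$ and $v^n=\sqrt{\beta_n}\,p^n$. Given the value of $\tilde m$, one step of (4.2) acts on every $(q_i,v_i)$ by the same pair of shears, which preserve area.

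At most $C/(\gamma h)$ forward steps have $\beta_n\le B$. So the resulting maps belong exactly to a fixed list of size at most $2e^{Cb/(\gamma h)}$. The proof of Lemma C.2 applies with $R_\Psi=(G_{\theta,\alpha}\circ\Psi/G)^{1/2}$ everywhere, and with $T^5$ replaced by $b/(\gamma h)+\log d$.

The derivations of the energy bound in part (a) and of (D.1) did not use monotonicity of $H$ or $Y$. With the same probabilities as above, they give $H(x^n)\ge E$ for all $n\ge0$ with $\beta_n\le\bar\beta$. Here $(E,\bar\beta)=(d\mathcal E,B)$ in part (a), and $(E,\bar\beta)=(E_\delta,\,2(1+\delta)(1-2C\delta^5))$ in part (b).

The map (4.2) is a bijection that multiplies volumes by $e^{-d\gamma h}$, and the hypotheses imply $d\gamma h\ge1$. The probability that $H(x^n)<E$ for some $n<0$ is therefore at most
$$r(E)\sum_{j\ge1}e^{-j}\le r(d/4)\le e^{-cd}.$$

The denominator of (4.3) is at least $1$. Outside the exceptional events, we conclude that
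$$w_E\le\sum_{n:\,\beta_n>\bar\beta}(\beta_0/\beta_n)^{d/2}\le2(\beta_0/\bar\beta)^{d/2}.$$
Both statements follow as before. ∎

## Appendix E. Derivation of Theorem 2

Put $\rho=\varepsilon/4$. Choose $\lambda>0$ so that $\lambda\ell\rho\ge20$, where $\ell=(1+\lambda)^{-1/2}$. Implied constants may depend on $\lambda$, but not on $\kappa\le1$, which is chosen below. Let $W$ be the time window $2\le\beta\le2(1+\delta)$. Its length in the variable $s$ is at most $\delta/\gamma\le1/\delta\le\sqrt d$.

**Two likely events.** By (B.8), outside an event of probability $Cd^{3/2}e^{-cd\delta^2}$,

$$m^2\le\rho\delta/2\quad\text{and}\quad Y\ge\tfrac12-\rho\delta^2\qquad\text{at }t_c.\tag{E.1}$$

Next, let $\phi$ be one of the four functions $v\sin q$ and $\phi_j=e^{-\lambda k}\cos^jq$ for $j=0,1,2$. Under each $G_{1,\alpha}$, it is sub-Gaussian with variance proxy $1$. Its mean $\bar\phi(\alpha)$ is $1$-Lipschitz in $\alpha$.

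On $\{m^2\le\delta\}$, at a fixed time in $W$, the exponential factor in (B.6) is at most $e^{d\delta^2}$. Consequently
$$\mathbb P\big(m^2\le\delta,\ |[\phi]-\bar\phi(2m)|>3\delta\big)\le Cd^{3/2}e^{d\delta^2}e^{-d(2\delta)^2/2}=Cd^{3/2}e^{-d\delta^2}.$$

In $W$ we have $[k]\le3$ and $|a|\le4$, so $m$ and $[\phi]$ are $C$-Lipschitz in $s$. Take a union bound over a grid of spacing $1/d$. Outside an event of probability $Cd^3e^{-d\delta^2}$,

$$|[\phi]-\bar\phi(2m)|\le4\delta\quad\text{at every time in }W\text{ with }m^2\le\delta/2.\tag{E.2}$$

Since $d\delta^2$ is at least a large multiple of $\log d$, both (E.1) and (E.2) hold with probability at least $1-e^{-cd\delta^2}$. The rest of the argument is deterministic.

**The magnetization stays small.** Suppose that $m^2$ reaches $\rho\delta$ in $W$, and let $t_1$ be the first such time. On $[t_c,t_1]$ we have $a=2m+O(\delta^{3/2})=O(\delta^{1/2})$. Then (E.2) gives

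$$|[\phi_0]-\ell|\le4\delta,\quad[\phi_1]=\frac{\ell a}2+O(\delta),\quad[\phi_2]=\frac\ell2+O(\delta),\quad|m'|\le4\delta.\tag{E.3}$$

Since $a'=\beta m'+\beta'm$, the total variation of $a$ on this interval satisfies

$$\int|a'|\,ds\le16\delta^2/\gamma+2\delta^{3/2}\le18\kappa.\tag{E.4}$$

Consider $Q=[e^{-\lambda(k-a\cos q)}]$. We compute its increment $\Delta Q$ from $t_c$ to $t_1$ in two ways.

First, (B.1) gives $(k_i-a\cos q_i)'=-a'\cos q_i$. Expanding $e^{\lambda a\cos q}$ and using (E.3),
$$Q'=\lambda a'\big([\phi_1]+\lambda a[\phi_2]+O(\delta)\big)=\lambda a'\Big(\frac{\ell(1+\lambda)}2a+O(\delta)\Big).$$
By (E.4),

$$\Delta Q=\tfrac14\lambda\ell(1+\lambda)\,\Delta(a^2)+O(\kappa\delta).\tag{E.5}$$

Second, expanding $Q$ itself at either endpoint gives

$$\begin{aligned}Q&=[\phi_0]+\lambda a[\phi_1]+\tfrac12\lambda^2a^2[\phi_2]+O(\delta^{3/2})\\&=[\phi_0]+\tfrac14\lambda\ell(2+\lambda)a^2+O(\delta^{3/2}).\end{aligned}\tag{E.6}$$

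Compare (E.5) with (E.6), using $a^2/4=m^2+O(\delta^2)$ and $\delta\le\kappa$. This yields
$$\lambda\ell\,\Delta(m^2)=-\Delta[\phi_0]+O(\sqrt\kappa\,\delta)\le8\delta+C\sqrt\kappa\,\delta.$$
By (E.1), the left side is at least $\lambda\ell\rho\delta/2\ge10\delta$. Choosing $\kappa$ with $C\sqrt\kappa\le1$ gives a contradiction. Hence $m^2<\rho\delta$ throughout $W$.

**The weight.** Integrating (B.2) from $t_c$ gives $Y\ge\frac12-2\rho\delta^2$ on $W$. By monotonicity, the same bound holds at earlier times. Now (B.4) with $\eta=\varepsilon\delta^2$, together with (3.2) and a union bound, proves the first statement.

For the second, take $\varepsilon=1/10$ and $\delta=\kappa\sqrt{\bar\gamma}$. Decrease $\kappa$ and increase $C$ if necessary, so that (3.3) gives $\sigma(\delta)\ge3\delta^2/20$. On the event just constructed, $r_N/r\le e^{-d\delta^2/20}$ at $E_\delta$. This and (2.3) give (4.1). ∎

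## Appendix F. Derivation of Theorem 4

**Preliminaries.** Let $Z(\beta)=\int e^{-\beta H_1}dq\,dp=\int_0^\infty e^{-\beta g(A)}dA$. The canonical mean energy is continuous and strictly decreasing in $\beta$. It lies between $1/(2\beta)$ and $3/(2\beta)$, because $0\le u(q)\le qu'(q)$. So $\nu_{\mathcal E}$ is well defined.

The formula $g^{-1}(y)=2\int\sqrt{2(y-u)_+}\,dq$ shows that $g(LA)\le L^2g(A)$ for every number $L\ge1$. The integral in (5.2) is therefore finite, continuous and strictly increasing in $\Lambda$. It tends to infinity, so $\Lambda$ is well defined.

Let $\beta$ and $\tilde\beta$ correspond to $\mathcal E$ and $\mathcal E_0$. The entropy of $\nu_{\mathcal E}$ is $S(\mathcal E)=\beta\mathcal E+\log Z(\beta)$, and
$$K=S(\mathcal E_0)-S(\mathcal E)-\log\Lambda.$$

The ratio $V(E)/e^{dS(\mathcal E)}$ is the canonical mean of $e^{\beta(H-E)}\mathbf 1\{H<E\}$. By the central limit theorem, it lies in $[e^{-C\sqrt d},1]$. Writing $\mathbb P_E$ for the uniform law on $\{H<E\}$, we obtain

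$$r(E)=\Lambda^{-d}e^{-dK+O(\sqrt d)},\qquad\mathbb P_E(dx)\le e^{C\sqrt d}Z(\beta)^{-d}e^{-\beta H}dx.\tag{F.1}$$

**(a)** If $K=0$, then $\beta g(A)-\tilde\beta g(\Lambda A)$ is constant, and letting $A\to0$ shows that it vanishes. Since $g(A)/A\to\sqrt{u''(0)}/(2\pi)>0$ as $A\to0$, we get $\beta=\tilde\beta\Lambda$. Thus $g(A)/A$ is invariant under $A\mapsto A/\Lambda$, and so is constant.

It follows that $\int e^{-\zeta u}dq$ is proportional to $\zeta^{-1/2}$ for all $\zeta>0$. By uniqueness of Laplace transforms, the length of $\{u<y\}$ is proportional to $\sqrt y$. As $u$ is even and convex, it is quadratic.

**(b)** Choose $t$ with $e^{\gamma t}=\Lambda e^{\varepsilon/2}$. The backward flow $X(-t,\cdot)$ acts on each pair $(q_i,p_i)$ by a map $\Psi$ that multiplies areas by $e^{\gamma t}$. The increasing rearrangement of $H_1\circ\Psi$ on $(0,\infty)$ is therefore $g(e^{\gamma t}A)$.

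The Hardy–Littlewood inequality bounds the integral of a product of two nonnegative functions by that of the product of their decreasing rearrangements. For $\lambda>0$ it gives
$$\frac1{Z(\beta)}\int e^{-\lambda H_1\circ\Psi}e^{-\beta H_1}dq\,dp\le\int_0^\infty e^{-\lambda g(\Lambda e^{\varepsilon/2}A)}\nu_{\mathcal E}(A)\,dA.$$
The right side does not depend on $\gamma$. For small $\lambda$ it is strictly less than $e^{-\lambda\mathcal E_0}$, because $g(\Lambda e^{\varepsilon/2}A)$ has mean greater than $\mathcal E_0$. Chernoff's bound and (F.1) yield
$$\mathbb P_E\big(H(X(-t,x))<E_{\max}\big)\le e^{-2c_1d}$$
for large $d$, with $c_1>0$ independent of $\gamma$.

Outside this event, $\tau^-\ge-t$ and $\tau^E\le0$, so $w_E\ge w_-:=\Lambda^{-d}e^{-d\varepsilon/2}$. The weight is constant along trajectories. Hence (2.2) and Markov's inequality give
$$\langle w_E\mathbf 1\{w_E<w_-\}\rangle\le re^{-2c_1d},\qquad\mathbb P(w_E\ge w_-)\le\frac r{w_-}=e^{-d(K-\varepsilon/2)+O(\sqrt d)}.$$
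For $N\le e^{d(K-\varepsilon)}$, the probability that some weight reaches $w_-$ is at most $e^{-d\varepsilon/2+O(\sqrt d)}$. The probability that the smaller weights contribute more than $re^{-c_1d}$ to $r_N$ is at most $e^{-c_1d}$. This proves (b).

**(c)** Let $\varepsilon'=\min(\varepsilon/4,\frac12\log\Lambda)$, and now choose $t>0$ with $e^{\gamma t}=\Lambda e^{-\varepsilon'}$. For one degree of freedom, $A=g^{-1}(H_1)$ satisfies $\dot A=-\gamma p^2/g'(A)$. The frictionless period is $1/g'(A)$, and $\oint p\,dq=A$. The averaged equation is therefore $\dot A=-\gamma A$.

We use the one-frequency averaging theorem [17]. For a smooth system with one fast angle of nonzero frequency, it states that the slow variable stays within $O(\gamma)$ of the averaged solution for times $O(1/\gamma)$, provided that solution stays in a compact part of the domain. Thus $H_1\circ\Psi\to g(\Lambda e^{-\varepsilon'}A)$ pointwise away from the origin as $\gamma\to0$. The limit has mean less than $\mathcal E_0$.

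Also $H_1\circ\Psi\le\Lambda^2H_1$, because $|\dot H_1|\le2\gamma H_1$. By dominated convergence, there are $\lambda\in(0,\beta/\Lambda^2)$ and $\gamma_0>0$ such that
$$\sup_{\gamma\le\gamma_0}\frac1{Z(\beta)}\int e^{\lambda(H_1\circ\Psi-\mathcal E_0)}e^{-\beta H_1}dq\,dp<1.$$
Chernoff's bound and (F.1) give $\mathbb P_E(\tau^-\le-t)\to1$. Volume contraction gives $\mathbb P_E(\gamma\tau^E<-\varepsilon')\le e^{-d\varepsilon'}$. So $w_E\le w_+:=\Lambda^{-d}e^{d\varepsilon/2}$ with $\mathbb P_E$-probability tending to one.

By (2.2), the weights above $w_+$ contribute $o(r)$ to the mean of $r_N$. The contribution of the others has mean $r(1-o(1))$. For independent samples, its variance is at most
$$\frac{rw_+}N\le r^2e^{-d\varepsilon/2+O(\sqrt d)}.$$
Hence $r_N/r\to1$ in probability. ∎
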